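\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\LPP{\mathsf{LPP_1}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\F{\mathbb{F}}
\newcommand\evid{\mathcal{E}}
\newcommand\G{\mathcal{G}}
\newcommand\eps{\varepsilon}
\newcommand\cur{\mathsf{cur}}
\newcommand\prev{\mathsf{prev}}
\newcommand\ch{\mathsf{ch}}

\title{The Complexity of Approximate Satisfiability\\
in Probabilistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kokkinis proved that satisfiability in probabilistic justification logic is
$\pspace$-complete. We show that it remains so when every probability
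constraint outside justification assertions may be missed by a fixed
$\eps<1/2$: it is $\pspace$-complete to tell satisfiable formulas from
formulas that have no model even with this tolerance. At $\eps=1/2$ the
problem drops to quasi-polynomial $\Sigma_2$-time, so the constant is optimal
unless that class contains $\pspace$. For formulas of size $n$ with shared
subformulas and tolerance $1-1/\lceil n^{\gamma}\rceil$, the problem is
$\pspace$-complete if $0<\gamma<1/3$ and $\Sigma_2^p$-complete if
$\gamma\ge1/3$.
\end{abstract}

\section{Introduction}

An iterated probabilistic logic extends a base logic by operators
$P_{\ge s}$, which bound the probability of a formula from below and may be
nested. Each world of a model carries a model of the base logic and a measure
on the worlds~\cite{FH,ORM}. Over classical propositional logic this gives
the logic $\LPP$.

Justification logics, which go back to Artemov's Logic of Proofs~\cite{Art},
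have assertions $t:A$ in which the term $t$ records a reason for $A$.
Kokkinis, Ognjanovi\'c and Studer~\cite{KOS} combined the two kinds of
operators in the logic $\PPJ$. Kokkinis~\cite{Kok17} proved that
$\PPJ$-satisfiability is $\pspace$-complete, and later extended the upper
bound to other base logics~\cite{Kok18}. His lower bound translates the modal
operators $\Box$ and $\Diamond$ into $P_{\ge1}$ and $P_{>0}$. It needs
probabilities to be exact, since any tolerance makes the constraints $P_{>0}$
vacuous.

Satisfaction up to a tolerance has been studied in connection with
approximate equivalence of probabilistic systems~\cite{DLT,LMT,For}. We know
of no earlier hardness result for the corresponding gap problem. The closest
results are those of Condon, Feigenbaum, Lund and Shor~\cite{CFLS} on
approximating the value of a stochastic game. There the random moves have a
prescribed distribution and the error concerns one final value. Here the
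distributions are part of the model, and an error is allowed in every
constraint at every world.

Let $A^\eps$ be the result of weakening by $\eps$ every probability
constraint of $A$ that is not inside a justification assertion. We study the
problem of distinguishing the case that $A$ is satisfiable from the case that
$A^\eps$ is unsatisfiable. The theorem of~\cite{Kok17} is the case $\eps=0$.
We strengthen it as follows, where $n$ is the size of $A$, and $\eps\ge0$ and
$\gamma>0$ are fixed rationals (Theorems~\ref{thm:main}
and~\ref{thm:mainshared}).
\begin{center}
\renewcommand*{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
input & tolerance & complexity\\
\hline
formula & $\eps<1/2$ & $\pspace$-complete\\
formula & $\eps\ge1/2$ & in quasi-polynomial $\Sigma_2$-time\\
shared formula & $1-1/\lceil n^\gamma\rceil$, $\gamma<1/3$ & $\pspace$-complete\\
shared formula & $1-1/\lceil n^\gamma\rceil$, $\gamma\ge1/3$ & $\Sigma_2^p$-complete\\
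\hline
\end{tabular}
\end{center}
The $\pspace$ lower bounds need no justification terms, and each of their
formulas uses a single operator $P_{\ge s}$, only positively.

For these lower bounds we recast the proof of
$\mathsf{IP}=\pspace$~\cite{LFKN,Sha}, in Shen's version~\cite{She}, so that
a cheating prover can survive at most one challenge in each round. In
cryptography this property is called special soundness; interactive proofs
with biased coins were considered in~\cite{DOPS}. We pass the verifier's
state from world to world by a Reed--Solomon code, used as in the
superimposed codes of Kautz and Singleton~\cite{KS}. The other two rows rest
on new small model properties, whose proofs use the familiar ideas of
balanced splitting and greedy covering.

\section{A Probabilistic Logic with Tolerance}\label{sec:logic}

The formulas of $\LPP$ are given by
\[
A::=p\mid\lnot A\mid A\land A\mid P_{\ge s}A ,
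\]
where $p$ is an atom and $s\in\mathbb{Q}\cap[0,1]$. We write $P_{<s}A$,
$P_{\le s}A$ and $P_{>s}A$ for $\lnot P_{\ge s}A$, $P_{\ge1-s}\lnot A$ and
$\lnot P_{\le s}A$.

\begin{definition}[Model]
A \emph{model} consists of a non-empty set of worlds and, for each world $w$,
a truth assignment and a finitely additive probability measure $\mu_w$ on an
algebra over a set $W_w$ of worlds. For every formula $B$, the set of worlds
in $W_w$ at which $B$ holds must be measurable. Its measure is written
$\mu_w(B)$, and $P_{\ge s}B$ holds at $w$ iff $\mu_w(B)\ge s$.
\end{definition}

Since $\lnot P_{\ge s}B$ is equivalent to $P_{>1-s}\lnot B$, negations can be
pushed inwards at linear cost. We therefore assume that inputs are in
\emph{normal form}: they are built from literals by $\land$, $\lor$ and
$P_{\rhd s}$ with $\rhd\in\{\ge,>\}$, all regarded as primitive. A
\emph{body} of $A$ is either $A$ itself or the argument of a probabilistic
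operator in $A$. The \emph{depth} of $A$ is the nesting depth of these
operators.

The \emph{size} $|A|$ is the number of nodes of the syntax tree, a threshold
being part of the label of its node. A \emph{shared formula} is given by a
directed acyclic graph instead of a tree, and its size is the number of nodes
of the graph. Running times refer to the length of the input in bits, with
thresholds in binary.

\begin{definition}[Relaxation and Gap Problem]
For rational $\eps\ge0$, the formula $A^\eps$ is obtained by replacing each
$P_{\rhd s}$ in $A$ by $P_{\rhd s-\eps}$. A constraint with a negative
threshold is true everywhere.

In the \emph{gap problem with tolerance $\eps$}, the yes-instances are the
satisfiable $A$, and the no-instances are the $A$ for which $A^\eps$ is
unsatisfiable. The tolerance may depend on $|A|$. The problem belongs to a
complexity class if some language of the class contains all yes-instances and
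no no-instance. It is hard for the class if every language of the class has a
polynomial-time reduction that sends members to yes-instances and non-members
to no-instances.
\end{definition}

By induction, $A^\eps$ implies $A^{\eps'}$ when $\eps\le\eps'$. So hardness
for a larger tolerance is a stronger statement. For rational $\gamma>0$ we
put
\[
\delta_\gamma(n)=1/\lceil n^\gamma\rceil .
\]

The following fact is standard~\cite{FHM}. In particular it lets us use
averaging arguments for $\mu_w$ as for a finite distribution.

\begin{lemma}\label{lem:support}
For every world $w$ and all formulas $B_1,\dots,B_m$, there is a distribution
on at most $m+1$ worlds that gives each $B_i$ probability $\mu_w(B_i)$.
\end{lemma}

\begin{proof}
By finite additivity, $(\mu_w(B_i))_{i\le m}$ is a convex combination of the
vectors in $\{0,1\}^m$ that record the truth values of the $B_i$ at worlds.
By Carath\'eodory's theorem, $m+1$ of these vectors suffice.
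\end{proof}

We now show that a large enough tolerance makes models small.

\begin{theorem}[Small Models for Formulas]\label{thm:small}
If $A$ is a satisfiable formula of size $n$, then $A^{1/2}$ has a model with
$n^{O(\log n)}$ worlds. For fixed $\eps>1/2$, the formula $A^\eps$ has a model
with $n^{O(\log\log n)}$ worlds.
\end{theorem}

\begin{proof}
Fix a model $M$ of $A$ and write $\eps=1/2+\eta$ with $\eta\ge0$. In this
proof subformulas are occurrences, that is, subtrees of $A$. A \emph{task} is
a possibly empty set $\Gamma$ of pairwise disjoint bodies that hold together
at some world of $M$. Fix such a world $w_\Gamma$. The \emph{weight}
$\|\Gamma\|\le n$ is the total size of the members of $\Gamma$. We build a
model $M'$ whose worlds are the tasks. The truth assignment of $\Gamma$ is
that of $w_\Gamma$.

Let $I$ be the set of arguments of the outermost probabilistic operators in
the members of $\Gamma$. These arguments are pairwise disjoint, there are
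fewer than $n$ of them, and their weight is at most $\|\Gamma\|$. Partition
$I$ into $I_1$ and $I_2$ so that
\begin{equation}\label{eq:split}
\text{each $I_h$ has at most one member or has weight at most }
\tfrac23\|\Gamma\| .
\end{equation}
To do so, if some member has size at least $\|\Gamma\|/3$, let it alone form
$I_1$. Otherwise move members into $I_1$ until its weight reaches
$\|\Gamma\|/3$ or no member is left.

Next choose worlds $w_1,\dots,w_k$ of $M$ and a probability vector $\lambda$
such that
\begin{equation}\label{eq:sample}
\sum_{j\,:\,M,w_j\models B}\lambda_j\ \ge\ \mu_{w_\Gamma}(B)-2\eta
\qquad\text{for all }B\in I .
\end{equation}
Lemma~\ref{lem:support} achieves this with $k\le n$. If $\eta>0$, draw $k$
independent samples from the distribution of that lemma and weight them
equally. By Hoeffding's inequality, \eqref{eq:sample} fails for a given $B$
with probability at most $\exp(-8\eta^2k)$. So in this case $k=O(\log n)$
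suffices.

For $j\le k$ and $h\in\{1,2\}$, the measure of $\Gamma$ puts mass
$\lambda_j/2$ on the task
\[
\Gamma_{j,h}=\{B\in I_h\mid M,w_j\models B\} .
\]
Masses are added when these tasks coincide.

Suppose that $C$ lies in a member of $\Gamma$, outside the scope of the
probabilistic operators of that member. We show by induction on $C$, for all
$\Gamma$ at once, that $M,w_\Gamma\models C$ implies $M',\Gamma\models C^\eps$.
Literals, $\land$ and $\lor$ are immediate. Let $C=P_{\rhd s}B$, so that
$B\in I_h$ for some $h$. By the induction hypothesis, $B^\eps$ holds at every
task containing $B$. By~\eqref{eq:sample}, its probability at $\Gamma$ is at
least $\mu_{w_\Gamma}(B)/2-\eta\ge\mu_{w_\Gamma}(B)-\eps$, as required. In
particular $M',\{A\}\models A^\eps$.

Keep only the tasks reachable from $\{A\}$. Each of them can be reached from
a task with at most one member by a path on which all later tasks have at
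least two members. By~\eqref{eq:split}, this path has length at most
$\log_{3/2}n$. There are at most $n+1$ possible starting tasks, and every
task has at most $2k$ successors. So at most $(n+1)(2k)^{1+\log_{3/2}n}$
tasks remain, which gives both bounds.
\end{proof}

\begin{theorem}[Small Models for Shared Formulas]\label{thm:smallshared}
If $A$ is a satisfiable shared formula of size $n$ and
$\eps\ge1-\delta_{1/3}(n)$, then $A^\eps$ has a model with $O(n^{13})$ worlds.
\end{theorem}

\begin{proof}
Let $M,w_0\models A$ and $D=\lceil n^{1/3}\rceil$. We may assume that
$\eps=1-1/D$. Suppose first that $D\ge12$.

As long as possible, choose a world of $M$ that satisfies more than $3n/D$
bodies satisfied by no previously chosen world. Since there are at most $n$
bodies, the set $V_0$ of chosen worlds has fewer than $D/3$ members. Call a
body \emph{rare} if it holds nowhere in $V_0$. Every world satisfies at most
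$3n/D$ rare bodies. Let $V$ consist of $V_0$, the world $w_0$, and one
witness for each set of at most $12$ bodies that hold together somewhere in
$M$. Then $|V|=O(n^{12})$.

Fix a world $w$. Call a body $B$ \emph{likely} if $\mu_w(B)>1-1/D$, and let
$Z$ be the set of bodies that are rare and likely. By averaging,
\[
|Z|(1-1/D)\le\sum_{B\in Z}\mu_w(B)\le 3n/D ,
\]
so $|Z|\le4n/D$. The expected number of false members of $Z$ under $\mu_w$ is
at most $|Z|/D\le4n/D^2\le4D$. Choose a world $f(w)$ at which at most $4D$
members of $Z$ are false, and divide these members into at most $D/3+1$
groups of at most $12$. The conjunction of a group has probability greater
than $1-12/D\ge0$, so the group has a witness in $V$. Let $N(w)$ consist of
these witnesses, $V_0$ and $f(w)$. Then
\[
N(w)\subseteq V\cup\{f(w)\},\qquad 1\le|N(w)|\le 2D/3+2\le D ,
\]
and every likely body holds somewhere in $N(w)$.

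Obtain $M'$ by replacing each $\mu_w$ with the uniform distribution on
$N(w)$. By induction on subformulas $C$ of $A$, if $M,w\models C$ then
$M',w\models C^\eps$. For $C=P_{\rhd s}B$ it suffices that the new
probability of $B^\eps$ be at least $\mu_w(B)-\eps$. If $B$ is likely at $w$,
the new probability is at least $1/D=1-\eps$. Otherwise $\mu_w(B)-\eps\le0$.

Finally, keep only the worlds at distance at most $n$ from $w_0$ in $M'$, and
let each world at distance exactly $n$ put all its mass on itself. Since the
depth of $A$ is less than $n$, the formula $A^\eps$ still holds at $w_0$.
Every remaining world is $f^i(v)$ for some $v\in V$ and $0\le i\le n$, so
there are $O(n^{13})$ of them.

If $D<12$, then $n$ is bounded. Replace each $\mu_w$ by the distribution that
Lemma~\ref{lem:support} gives for the bodies of $A$, and cut the model at
distance $n$ in the same way. This gives a model of bounded size.
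\end{proof}

\section{The Lower Bound}

We reduce from the $\pspace$-complete problem of deciding the truth of
\[
\Phi=Q_1z_1\cdots Q_lz_l\,(C_1\land\dots\land C_e),
\]
where $l,e\ge1$ and each $C_i$ is a clause that mentions no variable
twice~\cite{Sto}. Let $q$ be a prime and let $\F$ be the field with $q$
elements. We write $a[k:=r]$ for the vector $a$ with its $k$-th entry
replaced by $r$. The first lemma is Shen's linearization~\cite{She}, carried
out on two copies of the variables so that no variable ever has degree two.

\begin{lemma}\label{lem:poly}
Let $m=2l$ and $T=(e+l)(l+1)$. There are multilinear polynomials
$h_0,\dots,h_T$ over $\F$ in $m$ variables such that $h_0=1$, the formula
$\Phi$ is true iff $h_T(0,\dots,0)=1$, and
\[
h_j(a)=\varphi_j\bigl(a,\ h_{j-1}(\alpha_j(a)),\ h_{j-1}(\beta_j(a))\bigr)
\qquad(1\le j\le T,\ a\in\F^m)
\]
for maps $\varphi_j,\alpha_j,\beta_j$ that are uniformly computable in time
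polynomial in $|\Phi|$ and $\log q$.
\end{lemma}

\begin{proof}
Define Boolean functions $b_0,\dots,b_{e+l}$ on $\{0,1\}^l$ by starting from
$b_0=1$, conjoining the clauses one at a time, and then applying the
quantifiers from the innermost outwards. The last function is constant and
equals the truth value of $\Phi$. Let $f_i$ be the unique multilinear
polynomial that agrees with $b_i$ on $\{0,1\}^l$. We write the $m$ variables
as $(x,y)$ and arrange that $h_{i(l+1)}(x,y)=f_i(x)$.

Given $f=f_{i-1}$, put
\[
K_0(x,y)=
\begin{cases}
f(x)\,\widehat C(y)&\text{for a clause $C$,}\\
f(x[k:=0])\,f(y[k:=1])&\text{for }\forall z_k,\\
1-\bigl(1-f(x[k:=0])\bigr)\bigl(1-f(y[k:=1])\bigr)&\text{for }\exists z_k.
\end{cases}
\]
Here $1-\widehat C(y)$ is the product of the factors $1-y_k$ for the literals
$z_k$ of $C$ and the factors $y_k$ for its literals $\lnot z_k$. In each case
the factors have disjoint variables, so $K_0$ is multilinear. Moreover
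$K_0(z,z)=b_i(z)$ for Boolean $z$. For $k=1,\dots,l$ put
\[
K_k(x,y)=(1-x_k)\,K_{k-1}(x[k:=0],y[k:=0])+x_k\,K_{k-1}(x[k:=1],y[k:=1]).
\]
By induction, $K_k$ is multilinear, does not depend on $y_1,\dots,y_k$, and
satisfies $K_k(z,z)=b_i(z)$ for Boolean $z$. Hence $K_l(x,y)=f_i(x)$. Take
$K_0,\dots,K_l$ as the next $l+1$ polynomials. The displayed equations
compute each of them from at most two values of its predecessor.
\end{proof}

\begin{definition}[Challenge System]
A \emph{challenge system} $\G$ over $\F$ consists of integers $S,d\ge1$, sets
of \emph{initial} and of \emph{final} states in $\F^S$, and relations
$R_1,\dots,R_d\subseteq\F^S\times\F\times\F^S$. The sets and relations are
given by Boolean circuits, and $|\G|$ is $S+d$ plus the total size of these
circuits.

A state is \emph{$k$-winning at stage $d$} if it is final. A state $\sigma$
is \emph{$k$-winning at stage $i<d$} if, for at least $k$ challenges
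$r\in\F$, some $\sigma'$ with $R_{i+1}(\sigma,r,\sigma')$ is $k$-winning at
stage $i+1$. The system is \emph{$k$-winnable} if some initial state is
$k$-winning at stage $0$.
\end{definition}

\begin{lemma}\label{lem:system}
From $\Phi$ and $q$ one can construct, in time polynomial in $|\Phi|$ and
$\log q$, a challenge system with $S=4l+4$ that is $q$-winnable if $\Phi$ is
true and is not $2$-winnable if $\Phi$ is false.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:poly}. Let $d=Tm$ and name the stages, in order,
\[
(T,1),\dots,(T,m),\ (T-1,1),\dots,(T-1,m),\ \dots,\ (1,m),\ (0,1).
\]
A state is a tuple $(a,b,u,v)$, where $a,b\in\F^m$ and $u,v\in\F[X]$ have
degree at most one. It is initial if $a=b=0$ and $u(0)=1$. It is final if
$u=v=1$.

Consider a state at stage $(j,k)$ with $j\ge1$ and a challenge $r$, and put
$\bar a=a[k:=r]$ and $\bar b=b[k:=r]$. The relation allows the next state
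$(a',b',u',v')$ exactly under the following conditions.
\begin{itemize}
\item If $k<m$: $a'=\bar a$, $b'=\bar b$, $u(r)=u'(a'_{k+1})$ and
$v(r)=v'(b'_{k+1})$.
\item If $k=m$: $\bar a=\bar b$, $a'=\alpha_j(\bar a)$, $b'=\beta_j(\bar a)$
and $u(r)=v(r)=\varphi_j\bigl(\bar a,u'(a'_1),v'(b'_1)\bigr)$.
\end{itemize}
Circuits for all these conditions can be built in the stated time.

Call a state \emph{correct} at stage $(j,k)$ if $a$ and $b$ agree in their
first $k-1$ entries and
\begin{equation}\label{eq:correct}
u(X)=h_j(a[k:=X]),\qquad v(X)=h_j(b[k:=X]).
\end{equation}
At the last stage the correct states are the final ones. At the first stage
there is a correct initial state iff $\Phi$ is true.

A correct state has a correct next state for every $r$: take $a',b'$ as
prescribed and define $u',v'$ by~\eqref{eq:correct} for the next stage. So,
by backward induction, correct states are $q$-winning.

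Conversely, suppose that $(a,b,u,v)$ has a correct next state for the
challenge $r$. In both cases it follows that $a$ and $b$ agree in their first
$k-1$ entries, that $u(r)=h_j(\bar a)$, and that $v(r)=h_j(\bar b)$. Thus
\eqref{eq:correct} holds at $X=r$. All four polynomials in~\eqref{eq:correct}
have degree at most one, so if this happens for two challenges, the state is
correct. By backward induction, $2$-winning states are correct.
\end{proof}

We now describe a challenge system $\G$ by a formula. We identify a state
$\sigma\in\F^S$ with the polynomial of degree less than $S$ that has its
entries as coefficients. Three blocks of atoms encode in binary a previous
state $\tau$, a challenge $r$ and a current state $\sigma$. There are further
atoms $\cur_{a,b}$, $\prev_{a,b}$ and $\ch_\rho$ for $a,b,\rho\in\F$. For
$0\le i\le d$, let $L_i$ be a propositional formula stating that
\begin{itemize}
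\item the three blocks encode elements of $\F^S$, $\F$ and $\F^S$;
\item $\cur_{a,b}$ holds iff $\sigma(a)=b$, $\prev_{a,b}$ holds iff
$\tau(a)=b$, and $\ch_\rho$ holds iff $r=\rho$;
\item $\sigma$ is initial if $i=0$, $R_i(\tau,r,\sigma)$ holds if $i>0$, and
$\sigma$ is final if $i=d$.
\end{itemize}
These conditions have a circuit of size $q^2(|\G|\log q)^{O(1)}$. With an
auxiliary atom for each gate, we write $L_i$ in conjunctive normal form
within the same bound. At a world $w$ that satisfies $L_i$, we denote the
encoded values by $\tau_w$, $r_w$ and $\sigma_w$.

For a threshold $\theta$, put $A_d=B_d=L_d$ and, for $i<d$,
\begin{align*}
A_i&=L_i\land P_{\ge\theta}A_{i+1}\land\bigwedge_{a,b,\rho\in\F}
\bigl(\lnot\cur_{a,b}\lor P_{\ge\theta}(\prev_{a,b}\land\lnot\ch_\rho)\bigr),\\
B_i&=L_i\land\bigwedge_{a,b,\rho\in\F}
\bigl(\lnot\cur_{a,b}\lor
P_{\ge\theta}(B_{i+1}\land\prev_{a,b}\land\lnot\ch_\rho)\bigr).
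\end{align*}
Let $A(\theta)$ be the formula $A_0$. Let $B(\theta)$ be the shared formula
$B_0$, in which each $B_i$ is stored once. Both have size at most
$q^3|\G|^{O(1)}$, and their relaxations by $\eps$ are $A(\theta-\eps)$ and
$B(\theta-\eps)$.

\begin{lemma}\label{lem:formula}
\leavevmode
\begin{enumerate}[label=(\arabic*)]
\item If $\G$ is $q$-winnable, then $A(1-1/q)$ and $B(1-1/q)$ are satisfiable.
\item If $A(\theta)$ is satisfiable and $2\theta-1\ge S/q$, or if $B(\theta)$
is satisfiable and $\theta\ge S/q$, then $\G$ is $2$-winnable.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take as worlds the tuples $(i,\tau,r,\sigma)$ that meet the last
condition of $L_i$ and in which $\sigma$ is $q$-winning at stage $i$. Give
each of them a truth assignment that encodes $\tau,r,\sigma$ and satisfies
$L_i$. A world with $i=d$ puts all its mass on itself. If $i<d$, choose for
each $\rho\in\F$ a state $\sigma_\rho$ that is $q$-winning at stage $i+1$ and
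satisfies $R_{i+1}(\sigma,\rho,\sigma_\rho)$. Use the uniform distribution on
the $q$ worlds $(i+1,\sigma,\rho,\sigma_\rho)$. All of these satisfy
$\prev_{a,\sigma(a)}$ for every $a$, and each $\ch_\rho$ holds at exactly one
of them. By backward induction, $A_i$ and $B_i$ hold at every world with
first entry $i$. Since $\G$ is $q$-winnable, some world has first entry $0$.

(2) We show by backward induction that, in any model, $w\models A_i$ implies
that $\sigma_w$ is $2$-winning at stage $i$. For $i=d$ this is part of $L_d$.
Let $i<d$ and fix $\rho\in\F$. For $a\in\F$ put
\[
Y_a=A_{i+1}\land\prev_{a,\sigma_w(a)}\land\lnot\ch_\rho .
\]
Since $\cur_{a,\sigma_w(a)}$ holds at $w$, the formula $Y_a$ is the
conjunction of two formulas of probability at least $\theta$. Hence
$\mu_w(Y_a)\ge2\theta-1\ge S/q$, and so $\sum_a\mu_w(Y_a)\ge S$. By
averaging, some world $w'$ satisfies at least $S$ of the $Y_a$.

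This world satisfies $A_{i+1}$, and thus $L_{i+1}$. The polynomials
$\tau_{w'}$ and $\sigma_w$ have degree less than $S$ and agree at $S$ points,
so they are equal. We have found $w'$ with
\begin{equation}\label{eq:successor}
w'\models A_{i+1},\qquad R_{i+1}(\sigma_w,r_{w'},\sigma_{w'}),\qquad
r_{w'}\ne\rho .
\end{equation}
Repeating the argument with $r_{w'}$ in place of $\rho$ gives a second such
world with a different challenge. By the induction hypothesis, $\sigma_w$ is
$2$-winning. For $i=0$ it is also initial, so $\G$ is $2$-winnable.

For $B(\theta)$, use $B_{i+1}$ in $Y_a$. Then $B_i$ directly gives
$\mu_w(Y_a)\ge\theta\ge S/q$, and the rest is the same.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\delta$ be a rational constant in $(0,1]$, or let $\delta=\delta_\gamma$
with $0<\gamma<1/3$. The gap problem of $\LPP$ is $\pspace$-hard for formulas
with tolerance $(1-\delta)/2$, and for shared formulas with tolerance
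$1-\delta$. This holds even for inputs whose normal form contains only one
operator $P_{\ge s}$, where $s$ depends on the input.
\end{theorem}

\begin{proof}
Let $N=|\Phi|\ge2$. For a constant $\kappa$, find a prime $q$ with
$N^\kappa\le q\le2N^\kappa$ by trial division. Construct the system of
Lemma~\ref{lem:system}, and output $A(1-1/q)$ or $B(1-1/q)$, respectively.
This takes polynomial time.

The output has size $n\le q^3(N\log q)^{O(1)}$. For $\delta=\delta_\gamma$ we
therefore have $(S+2)/\delta(n)\le q^{3\gamma}(N\log q)^{c}$, where $c$ does
not depend on $\kappa$. Since $3\gamma<1$, a large enough $\kappa$ ensures
that
\begin{equation}\label{eq:q}
\delta\ge(S+2)/q .
\end{equation}
For constant $\delta$, a large enough $\kappa$ ensures this as well.

If $\Phi$ is true, the output is satisfiable by Lemmas~\ref{lem:system}
and~\ref{lem:formula}(1). If $\Phi$ is false, the system is not $2$-winnable.
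The relaxation of $A(1-1/q)$ by $(1-\delta)/2$ is $A(\theta)$ with
$2\theta-1=\delta-2/q$. The relaxation of $B(1-1/q)$ by $1-\delta$ is
$B(\theta)$ with $\theta=\delta-1/q$. Both are unsatisfiable by~\eqref{eq:q}
and Lemma~\ref{lem:formula}(2).
\end{proof}

The same construction shows, without any complexity assumption, that the
constant $1/2$ in Theorem~\ref{thm:small} cannot be lowered.

\begin{corollary}
For every fixed $\eps<1/2$ there are satisfiable formulas $A$ of arbitrarily
large size $n$ such that every model of $A^\eps$ has $2^{n^{\Omega(1)}}$
worlds.
\end{corollary}

\begin{proof}
Let $S=d$, let all states be initial and final, and let
$R_i(\sigma,r,\sigma')$ mean $\sigma'=\sigma[i:=r]$. Choose a prime $q=O(d)$
that satisfies~\eqref{eq:q} for $\delta=1-2\eps$. The system is $q$-winnable,
so $A=A(1-1/q)$ is satisfiable, and its size is $d^{O(1)}$. Consider a model
of $A^\eps$. By~\eqref{eq:successor} and induction on $i$, it has $2^i$
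worlds that satisfy $A_i^\eps$ and whose current states differ pairwise in
their first $i$ entries. So it has at least $2^d$ worlds.
\end{proof}

\section{Adding Justification Terms}

We use $\PPJ$ as presented in~\cite{Kok17}, that is, without the operation
$+$ and with the maximal constant specification. Terms and formulas are given
by
\[
t::=c\mid x\mid t\cdot t\mid{!t},\qquad
A::=p\mid\lnot A\mid A\land A\mid P_{\ge s}A\mid t:A ,
\]
where $c$ is a constant and $x$ is a variable. The \emph{axioms} are the
instances of finitely many schemata that, with modus ponens, axiomatize
classical propositional logic, and of the following schemata:
\begin{gather*}
u:(A\to B)\to(v:A\to u\cdot v:B),\\
P_{\ge0}A,\qquad P_{<s}A\to P_{\le s}A,\qquad
P_{\le r}A\to P_{<s}A\quad(r<s),\\
P_{\ge r}A\land P_{\ge s}B\land P_{\ge1}\lnot(A\land B)\to
P_{\ge\min(1,r+s)}(A\lor B),\\
P_{\le r}A\land P_{<s}B\to P_{<r+s}(A\lor B)\quad(r+s\le1).
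\end{gather*}

\begin{definition}[$\PPJ$-Model]
An \emph{evidence function} $\evid$ maps terms to sets of formulas so that
\begin{enumerate}[label=(\arabic*)]
\item $A\to B\in\evid(u)$ and $A\in\evid(v)$ imply $B\in\evid(u\cdot v)$;
\item for every constant $c$ and axiom $A$ we have $A\in\evid(c)$, and
${!^{j-1}c}:\dots:{!c}:c:A\in\evid(!^jc)$ for all $j\ge1$.
\end{enumerate}
In a \emph{$\PPJ$-model}, each world $w$ additionally carries an evidence
function $\evid_w$, and $t:A$ holds at $w$ iff $A\in\evid_w(t)$.
\end{definition}

All axioms are valid in these models. We treat $t:A$ and $\lnot t:A$ as
literals. They are written out in full, and normal forms, bodies, depth and
relaxations do not look inside them. This is natural, since the truth of
$t:A$ depends on the syntax of $A$.

Theorems~\ref{thm:small} and~\ref{thm:smallshared} hold for $\PPJ$ with the
same proofs: a new world copies the evidence function of an old world
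together with its truth assignment. Theorem~\ref{thm:lower} also holds for
$\PPJ$. Indeed, we can forget the evidence functions of a $\PPJ$-model, and
we can expand an $\LPP$-model by letting every term justify every formula.

The next lemma is Kuznets's algorithm~\cite{Kuz}, in the extension to
probabilistic axioms described in~\cite{Kok17}.

\begin{lemma}\label{lem:evidence}
Deciding whether a finite set of literals is satisfied by some truth
assignment and evidence function is in $\mathsf{coNP}$.
\end{lemma}

\begin{proof}
Propositional literals are checked directly. Let $\evid$ be the least
evidence function that satisfies the positive assertions in the set. It
suffices to show that $B\in\evid(t)$ is an $\mathsf{NP}$ property.

A derivation of $B\in\evid(t)$ follows a top part of the syntax tree of $t$.
Its inner nodes use condition~(1), and each leaf uses a given assertion or
condition~(2). Guess this tree, the assertion or axiom schema at each leaf,
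and the case that applies for each occurrence of $\min$. Rename the schematic
variables apart. Replace each threshold expression by a fresh variable, and
record its definition, its range and the side conditions as linear
constraints.

The applications, and the requirement that the root be $B$, form a
first-order unification problem. It can be solved in polynomial time on
graph representations. On thresholds, a most general unifier only equates
variables with variables or with constants. The guessed derivation has an
instance iff the unifier exists and these equations, together with the
recorded constraints, have a rational solution. This is a linear programming
problem.
\end{proof}

For justification logics with $+$, hardness for $\Sigma_2^p$ is
known~\cite{BK,Ach}. We adapt the argument of Achilleos~\cite{Ach} to the
present logic.

\begin{lemma}\label{lem:sigma}
$\PPJ$-satisfiability of formulas without probabilistic operators is
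$\Sigma_2^p$-hard. Hence the gap problem of $\PPJ$ is $\Sigma_2^p$-hard for
every tolerance.
\end{lemma}

\begin{proof}
Deciding $\exists p_1\dots p_k\,\forall p_{k+1}\dots p_l\,\lnot\psi$, where
$\psi=C_1\land\dots\land C_e$ is a 3-CNF, is $\Sigma_2^p$-complete~\cite{Sto}.
Take variables $x_1,\dots,x_l,y,z$. Let $H$ be the conjunction of
\begin{itemize}
\item $x_i:p_i\lor x_i:\lnot p_i$ for $i\le k$, and
$x_i:p_i\land x_i:\lnot p_i$ for $i>k$;
\item $z:(\ell\to\ell'\to\ell''\to C_j)$ for every $j$ and all literals
$\ell,\ell',\ell''$ on the three atoms of $C_j$ for which this implication is
a tautology;
\item $z:(C_1\to\dots\to C_e\to\psi)$.
\end{itemize}
For every tautology schema, some term built from constants by application
justifies all its instances: take a derivation and replace modus ponens by
application. So we have fixed terms for pairing, for the two projections, and
for the combinators $\mathbf S$, $\mathbf K$ and $\mathbf I$.

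By pairing, form a term $\bar x$ in which each $x_i$ occurs exactly once and
which justifies $X=\ell_1\land\dots\land\ell_l$ whenever each $x_i$ justifies
$\ell_i\in\{p_i,\lnot p_i\}$. By projections, form terms $\pi_i(y)$ that
justify $\ell_i$ whenever $y$ justifies $X$. Let $t_j$ be $z$ applied to the
three terms $\pi_i(y)$ that belong to the atoms of $C_j$. If the $\ell_i$
satisfy $\psi$, then $(z\cdot t_1\cdots t_e):\psi$ follows from $H$ and $y:X$
by application. Abstracting $y$ with the combinators gives a term $t'$ of
polynomial size, independent of $X$ and containing neither $y$ nor any $x_i$,
that justifies $X\to\psi$ under $H$ for every such $X$. Put $t=t'\cdot\bar x$
and output $H\land\lnot t:\psi$.

Suppose the output holds at a world. For $i\le k$, choose a literal $\ell_i$
on $p_i$ that $x_i$ justifies there. No extension of this assignment
satisfies $\psi$, since otherwise $t$ would justify $\psi$.

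Conversely, suppose that no extension of $\ell_1,\dots,\ell_k$ satisfies
$\psi$. Take the least evidence function $\evid$ that satisfies $x_i:\ell_i$
for $i\le k$ and the remaining conjuncts of $H$. Each $x_i$ occurs once in
$t$. So if $\psi\in\evid(t)$, then $\psi$ follows by modus ponens from valid
formulas and one literal for each $p_i$, namely $\ell_i$ when $i\le k$. These
literals would give an extension that satisfies $\psi$. Hence
$\psi\notin\evid(t)$, and the output is satisfiable.

The output equals all its relaxations, which gives the second statement.
\end{proof}

\section{The Decision Procedures}

We need two procedures. The first is the usual depth-first search, as
in~\cite{Kok17,Kok18}. We give it to show that it also applies to shared
formulas.

\begin{lemma}\label{lem:algorithms}
For shared $\PPJ$-formulas $A$, possibly with negative thresholds:
\begin{enumerate}[label=(\arabic*)]
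\item satisfiability is in $\pspace$;
\item given $k$ in unary, deciding whether $A$ has a model with at most $k$
worlds is in $\Sigma_2^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a set $\Delta$ of subformulas of $A$ \emph{saturated} if it contains
both conjuncts of each of its conjunctions and a disjunct of each of its
disjunctions, and if its literals are jointly satisfiable. By
Lemma~\ref{lem:evidence}, this is a $\mathsf{coNP}$ property. Say that sets
$\Gamma_1,\dots,\Gamma_k$ \emph{support} $\Delta$ if some probability vector
$\lambda$ satisfies
\[
\sum_{j\,:\,B\in\Gamma_j}\lambda_j\ \rhd\ s
\qquad\text{for all }P_{\rhd s}B\in\Delta .
\]
This can be decided in polynomial time by linear programming, and it remains
true when the $\Gamma_j$ are enlarged.

Consider a finite family of saturated sets, each supported by members of the
family. Take the sets as worlds, satisfy their literals, and use the vectors
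$\lambda$ as measures. By induction on formulas, every world of this model
satisfies all its members.

(2) Guess such a family with at most $k$ members, one of which contains $A$,
and verify it. If $A$ has a model with at most $k$ worlds, then the sets of
subformulas true at these worlds form such a family, by
Lemma~\ref{lem:support}.

(1) Run the following procedure on $\Gamma=\{A\}$. Guess a saturated
$\Delta\supseteq\Gamma$ whose maximal depth does not exceed that of $\Gamma$.
If no member of $\Delta$ has the form $P_{\rhd s}B$, accept. Otherwise guess
at most $|A|+1$ sets that consist of arguments $B$ of such members, check
that they support $\Delta$, and call the procedure on each of them in turn.

The sets $\Delta$ of an accepting run form a family as above. Conversely,
Lemma~\ref{lem:support} and induction on the depth give an accepting run for
every satisfiable $\Gamma$. The depth decreases with each call, and each call
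uses polynomial space. Savitch's theorem removes the nondeterminism.
\end{proof}

We can now prove the main results.

\begin{theorem}\label{thm:main}
Let $\eps\ge0$ be a fixed rational, and consider the gap problem with
tolerance $\eps$ for $\PPJ$-formulas.
\begin{enumerate}[label=(\arabic*)]
\item If $\eps<1/2$, the problem is $\pspace$-complete. The same holds for
the tolerance $(1-\delta_\gamma(n))/2$ on formulas of size $n$, for every
rational $\gamma$ with $0<\gamma<1/3$.
\item If $\eps\ge1/2$, the problem is $\Sigma_2^p$-hard and is solvable in
$\Sigma_2$-time $N^{O(\log N)}$ on inputs of length $N$. If $\eps>1/2$, then
$\Sigma_2$-time $N^{O(\log\log N)}$ suffices.
\end{enumerate}
In particular, the problem is not $\pspace$-hard for $\eps\ge1/2$ unless
$\pspace$ is contained in quasi-polynomial $\Sigma_2$-time.
\end{theorem}

\begin{proof}
In (1), hardness is Theorem~\ref{thm:lower}. Membership follows from
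Lemma~\ref{lem:algorithms}(1), because deciding satisfiability solves every
gap problem.

In (2), hardness is Lemma~\ref{lem:sigma}. For the upper bound, use
Lemma~\ref{lem:algorithms}(2) to accept $A$ iff $A^\eps$ has a model within
the size bound of Theorem~\ref{thm:small}. By that theorem every yes-instance
is accepted, and by definition no no-instance is.
\end{proof}

We do not know whether the problem in part~(2) belongs to $\Sigma_2^p$ for
$1/2\le\eps<1$. For shared formulas we obtain completeness on both sides of
the threshold.

\begin{theorem}\label{thm:mainshared}
Let $\gamma>0$ be rational. For shared $\PPJ$-formulas of size $n$, the gap
problem with tolerance $1-1/\lceil n^\gamma\rceil$ is $\pspace$-complete if
$\gamma<1/3$ and $\Sigma_2^p$-complete if $\gamma\ge1/3$. It is also
$\pspace$-complete for every fixed rational tolerance in $[0,1)$.
\end{theorem}

\begin{proof}
The statements about $\pspace$ follow from Theorem~\ref{thm:lower} and
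Lemma~\ref{lem:algorithms}(1). Let $\gamma\ge1/3$, so that the tolerance
$\eps$ is at least $1-\delta_{1/3}(n)$. By Theorem~\ref{thm:smallshared}, it
suffices to test whether $A^\eps$ has a model with $O(n^{13})$ worlds. This
test is in $\Sigma_2^p$ by Lemma~\ref{lem:algorithms}(2), and
Lemma~\ref{lem:sigma} gives the matching lower bound.
\end{proof}

\end{document}
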